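# The Optimal Size of Certified Sliced Wasserstein Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A stored summary of a distribution is most useful when it supports comparisons that were not fixed in advance. We determine how small such a summary can be if it must preserve the $p$-Wasserstein distance on every one-dimensional projection. For measures on the unit ball of $\mathbb R^d$, the optimal error with $N$ atoms, or with $N$ bits, is $N^{-\alpha+o(1)}$. We find $\alpha$ for every $d\ge2$ and $1\le p<\infty$; it has a phase transition at $p=1+d/2$. For quadratic cost, the optimal size at accuracy $\varepsilon$ is $\varepsilon^{-4d^2/(d^2+5d-2)+o(1)}$. This is polynomially smaller, in every dimension, than the sizes given by per-direction quantization, sampling, or halfspace discrepancy. We also study the usual sliced distance $\mathrm{SW}_2$, which averages over directions. Here $O_d(\varepsilon^{-8/3})$ atoms or bits always suffice, and $8/3$ is the smallest exponent valid in all dimensions.

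## 1 Introduction

Collections of point clouds, documents, or cell measurements are often compressed once and compared many times. Sliced Wasserstein distances (Rabin et al., 2012) suit this setting because they reduce each comparison to transport on lines. The useful lines, however, depend on the task, and they may be learned after the original data have been discarded.

Akbari et al. (2026) fix $L$ directions and quantize each projection optimally with $M$ atoms. Their sketch has size $O(LM)$ and certifies the distance on those directions to within $O(1/M)$. Certifying every direction to accuracy $\varepsilon$ through a net of directions takes order $\varepsilon^{-d}$ numbers, as many as a full grid.

We ask for the smallest size that any certified sketch can have. For $p=1$, transport on the line is an integral of halfspace discrepancies, and discrepancy theory applies directly. For $p>1$, the cost of a discrepancy depends on where it occurs. A small surplus of mass is cheap to move inside a dense region and expensive to move across a gap. The problem is therefore governed by how many gaps the projections of a point set can have.

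The paper makes three contributions.

- **Sharp rates for all directions.** We determine the optimal exponent for every $d\ge2$ and finite $p\ge1$ (Theorem 4). A reweighted subset of the data attains it, and the lower bound applies to every deterministic encoding. Table 1 shows the case $p=2$.
- **A structural bound on gaps.** An incidence estimate (Proposition 6) shows that almost all the cost caused by gaps in $n$ points can be removed with $o(n)$ linear constraints.
- **The exponent $8/3$ for the uniform average.** The optimal size exponent for $\mathrm{SW}_2$ tends to $8/3$ as $d\to\infty$, while the exponent for all directions tends to $4$ (Theorem 7). In particular, optimal $N$-point quantization in $\mathrm{SW}_2$ cannot always reach the rate $N^{-1/2}$.

| Summary | Exponent | $d=2$ | $d=3$ | $d=7$ |
|---|---|---|---|---|
| Quantizers on a net of directions | $d$ | 2 | 3 | 7 |
| Independent samples | $4$ | 4 | 4 | 4 |
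| Halfspace approximations | $4d/(d+1)$ | 2.67 | 3 | 3.5 |
| **Optimal (Theorem 4)** | $4d^2/(d^2+5d-2)$ | **1.33** | **1.64** | **2.39** |

*Table 1: Exponent of $1/\varepsilon$ in the size that guarantees $W_2$ error $\varepsilon$ on every projection.*

## 2 Related Work

**Distribution sketches and sliced transport.** Per-direction summaries include the quantizers of Akbari et al. (2026) and the streaming sketches of Nguyen (2025). Claici et al. (2018) construct coresets for the full Wasserstein distance, whose worst-case rate is $N^{-1/d}$. Boedihardjo (2024) studies empirical measures in max-sliced distance. In fixed dimension, sampling has worst-case rate $N^{-1/(2p)}$, attained by two-point measures. Niles-Weed and Shkrob (2026) and Zighem (2026) prove sharp comparisons between sliced and full Wasserstein distances, which is a different question from compression.

**Geometric discrepancy.** Matoušek (1995) showed that $N$ points can approximate all halfspace masses to within $O(N^{-(d+1)/(2d)})$. This gives $W_p$ error $O(N^{-(d+1)/(2dp)})$ on every projection, so the case $p=1$ of our upper bound is known. We improve this exponent for every $p>1$. Repeated thinning by partial coloring follows Matoušek (1996) and Siegel (2023). Siegel and Xu (2024) prove related entropy lower bounds for halfspace indicators in $L^2$.

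**Incidence geometry.** The high–low method is due to Roth (1972) and Guth et al. (2019). Cohen et al. (2024) combined it with phase-space boxes, uniformization, and Lipschitz branching functions to prove incidence lower bounds in the plane. Our proof of Proposition 6 follows their strategy. We need hyperplanes and two separate scales, and we obtain the initial estimate from a differentiability lemma whose extremal argument is in the spirit of Preiss (1990). Our lower bounds use the grids of Erdős and Elekes (see Elekes, 2002).

**Quantitative real geometry.** The upper bound in Theorem 7 pairs points that few hyperplanes separate, as in Chazelle and Welzl (1989). We find the pairs by Yomdin's method of replacing a smooth function with polynomials (Yomdin and Comte, 2004).

## 3 Direction-Free Sketches

**Notation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Put $m=d-1$ and $[A]=\{0,\dots,A-1\}$. Write $\theta_\#\mu$ for the image of $\mu$ under $q\mapsto\theta\cdot q$. For a probability measure $\Theta$ on the unit sphere, define

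$$
\mathrm{SW}_{p,\Theta}^p(\mu,\nu)=\int W_p^p(\theta_\#\mu,\theta_\#\nu)\,d\Theta(\theta),\qquad
\mathrm{MSW}_p(\mu,\nu)=\sup_{|\theta|=1}W_p(\theta_\#\mu,\theta_\#\nu).
$$

We omit $\Theta$ when it is uniform. These definitions apply to any two measures of equal mass. Implied constants may depend on $d$, $p$, and a small parameter $\eta$, but constants inside exponents $O(\eta)$ depend only on $d$ and $p$.

### 3.1 Sketches and certificates

**Definition 1 (optimal errors).** Let $\mathsf D$ be $\mathrm{MSW}_p$ or $\mathrm{SW}_p$. Set

$$
a_N(\mathsf D)=\sup_\mu\inf_{|\operatorname{supp}\hat\mu|\le N}\mathsf D(\mu,\hat\mu),\qquad
e_N(\mathsf D)=\inf_{|\mathcal C|\le2^N}\sup_\mu\min_{\hat\mu\in\mathcal C}\mathsf D(\mu,\hat\mu).
$$

Here $\mu$ ranges over probability measures on $\mathbb B$, and $\hat\mu$ over probability measures on $\mathbb R^d$. Thus $a_N$ is the optimal error with $N$ atoms, and $e_N$ is the optimal error with $N$ bits.

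**Proposition 2 (certificates).** For every $\Theta$, even one chosen after sketching,

$$
|\mathrm{SW}_{p,\Theta}(\mu,\nu)-\mathrm{SW}_{p,\Theta}(\hat\mu,\hat\nu)|
\le\mathrm{MSW}_p(\mu,\hat\mu)+\mathrm{MSW}_p(\nu,\hat\nu).
$$

Conversely, suppose a deterministic $N$-bit encoding allows $\mathsf D(\mu,\nu)$ to be estimated within $\varepsilon$ from the two codewords, for all $\mu,\nu$. Then $e_N(\mathsf D)\le2\varepsilon$.

*Proof.* The first claim is the triangle inequality. If $\mu$ and $\nu$ share a codeword, then $(\mu,\nu)$ and $(\mu,\mu)$ receive the same estimate, so $\mathsf D(\mu,\nu)\le2\varepsilon$. Choose one measure for each codeword. ∎

A sketch that certifies every slice distance also certifies their supremum. Lower bounds on $e_N(\mathrm{MSW}_p)$ therefore apply to all such sketches.

### 3.2 Atoms, bits, and thinning

Call a measure *balanced* if it is finitely supported in $\mathbb B$, has mass at most one, and has weights within a factor two of each other.

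**Lemma 3 (reductions).**

(a) For a constant $C$, we have $e_{\lceil CN\log N\rceil}(\mathsf D)\lesssim a_N(\mathsf D)+N^{-5}$.

(b) Let $0<\alpha\le1$. Suppose every balanced $\sigma$ with $n$ atoms, for large $n$, has a nonnegative reweighting $\sigma'$ of the same mass with at most $7n/8$ atoms and $\mathsf D(\sigma,\sigma')\le n^{-\alpha+o(1)}$, uniformly in $\sigma$. Then $a_N(\mathsf D)$ and $e_N(\mathsf D)$ are at most $N^{-\alpha+o(1)}$.

*Proof.* (a) Since $\mu$ is supported in $\mathbb B$,

$$
\int_{|q|>2}|q|^p\,d\hat\mu\lesssim\iint(|\theta\cdot q|-1)_+^p\,d\hat\mu\,d\theta\le\mathsf D(\mu,\hat\mu)^p.
$$

We may therefore move all atoms outside $2\mathbb B$ to the origin, losing a constant factor. Then round each location and weight to $O(\log N)$ bits.

(b) Start from an arbitrarily accurate finite approximation supported in $\operatorname{supp}\mu$. Suppose the current measure has $M$ atoms. If half of them have weight at most $M^{-p-1}$, merge those atoms at cost at most $2/M$. Otherwise some $n\gtrsim M/\log M$ atoms form a balanced measure, and we thin it. Adding the untouched part to both measures does not increase their distance. Thus $O(\log M)$ steps halve the support at total cost $M^{-\alpha+o(1)}$. Sum over the halvings down to $N$, and apply (a). ∎

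## 4 Theory

### 4.1 Sharp rates for all directions

**Theorem 4 (optimal sketch size).** For every $d\ge2$ and $1\le p<\infty$, both $a_N(\mathrm{MSW}_p)$ and $e_N(\mathrm{MSW}_p)$ equal $N^{-\alpha(d,p)+o(1)}$, where

$$
p\,\alpha(d,p)=
\begin{cases}
\dfrac{d+1}{2d}+\dfrac{(p-1)(2d-1)}{d^2},&p\le1+\dfrac d2,\\[3mm]
\dfrac12+\dfrac{2p-1}{d+1},&p\ge1+\dfrac d2.
\end{cases}
$$

The upper bound on $a_N$ is attained by measures supported in $\operatorname{supp}\mu$.

In particular, $\alpha(d,2)=(d^2+5d-2)/(4d^2)$. The two regimes have different extremal examples: randomly weighted cubic grids below the transition, and randomly weighted elongated grids above it. The proof is in Appendices A.3 and A.4. We next state its two main ingredients.

### 4.2 Transport across gaps

Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. The first ingredient says that mass travels far only where the discrepancy exceeds the nearby mass.

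**Lemma 5 (displacement bound).** Let $\pi,\pi'$ be measures on $\mathbb R$ of equal finite mass, and put $\operatorname{Disc}_\rho(t)=\int\varphi((s-t)/\rho)\,d(\pi-\pi')(s)$. The mass that their monotone coupling moves farther than $5\rho$ is at most

$$
\sum_{t\in\rho\mathbb Z}\sum_{\pm}\Big(|\operatorname{Disc}_\rho(t\pm2\rho)|-\pi\big((t-\rho,t+\rho)\big)\Big)_+ .
$$

*Proof.* Let $F,G$ be the distribution functions. A move to the right by more than $5\rho$ goes from $(-\infty,t-\rho]$ to $(t+3\rho,\infty)$ for some $t\in\rho\mathbb Z$. The mass making such a move is $(F(t-\rho)-G(t+3\rho))_+$. Moreover,

$$
\operatorname{Disc}_\rho(t+2\rho)\ge F(t-\rho)+\pi((t-\rho,t+\rho))-G(t+3\rho).
$$

Moves to the left are symmetric. ∎

The second ingredient limits the number of sparse slabs. Write points as $q=(x,z)\in\mathbb R^m\times\mathbb R$ and hyperplanes as $H=(a,b)$, and put

$$\Delta(q,H)=z-a\cdot x-b.$$

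Fix a set $P\subset\mathbb B$ of $n$ points and dyadic scales $1/n\le\rho\le w\le1$.

- A *window* is a hyperplane $H=(a,b)$ with $a\in n^{-1}\mathbb Z^m\cap[-1,1]^m$ and $b\in w\mathbb Z$.
- Its *children* are the hyperplanes $H'=(a,t)$ with $t\in\rho\mathbb Z\cap[b,b+w)$. Put $\operatorname{cnt}(H')=\#\{q\in P:|\Delta(q,H')|<\rho\}$.
- A *flag* is a pair $(q,H)$ of a point of $P$ and a window with $|\Delta(q,H)|\le5w$. There are $n^{O(1)}$ flags.
- An *$(i,j)$-box*, for $i,j\ge0$, is a triple $(U,\Omega,I)$. Here $U,\Omega\subset\mathbb R^m$ are dyadic cubes of sides $2^{-i},2^{-j}$, and $I$ is a dyadic interval of length $2^{-i-j}$, called the *thickness*. A flag lies in the box if $x\in U$, $a\in\Omega$, and $a\cdot x_U+b\in I$, where $x_U$ is the center of $U$.

For each level $(i,j)$, the boxes partition the flags.

**Proposition 6 (two-scale incidence bound).** Fix $\eta>0$ and let $n$ be sufficiently large. Let $X$ be a nonempty set of flags, let $R,u\ge1$, and let $g\ge1$ be an integer with $R^2g\rho^{d+1}\ge n^\eta$. Suppose that:

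1. no box of thickness $w$ contains more than $|X|/R$ flags of $X$;
2. every window occurring in $X$ occurs in at least $u$ flags of $X$ and has $g$ children with $\operatorname{cnt}(H')\le Z$.

Then

$$
Z\ge n^{-\eta}\max\big\{u\rho/w,\ R^{4/(d+1)}\rho w\big\}.
$$

The proof is in Appendix A.2. We use the contrapositive: flags whose windows have many sparse children must concentrate in a box. Within one box, smooth slab functions have small approximate rank, so a few linear constraints cancel their discrepancy.

### 4.3 Rates: uniform vs. worst-case directions

Since $\alpha(d,2)\to1/4$, the advantage over sampling in Theorem 4 fades as the dimension grows. Averaging over directions gives a different limit.

**Theorem 7 (the exponent $3/8$).** Let $d\ge2$ and $\gamma_d=2(\lceil\log_2d\rceil+1)/(d-1)$. If $E_N$ denotes either $a_N(\mathrm{SW}_2)$ or $e_N(\mathrm{SW}_2)$, then

$$
N^{-3/8-\gamma_d}\lesssim E_N\le N^{-3/8-1/(4d)+o(1)}.
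$$

Thus $O_d(\varepsilon^{-8/3})$ atoms or bits suffice in every dimension, and no smaller exponent has this property. The rate $N^{-1/2}$ fails for every $d\ge146$.

A single grid has gaps in only a small fraction of directions. The lower bound arranges many sheared grids so that, in a much larger fraction of directions, one grid has gaps and its projection is isolated from all the others. The proofs are in Appendices A.5 and A.6.

## 5 Conclusion

We found the optimal exponent for sketches that certify every Wasserstein slice, and the limiting exponent for the uniform quadratic average. In high dimension, keeping the freedom to choose directions later raises the size exponent from about $8/3$ to about $4$. The results are worst-case and asymptotic at fixed $d$. We do not control the dependence of the constants on $d$, and the $o(1)$ in the upper bound of Theorem 4 comes from a compactness argument. The exact exponent for $\mathrm{SW}_2$ in each dimension is not determined here.

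## References

- E. Akbari, J. Liu, K. Hamm, S. Kolouri (2026). Sliced Wasserstein sketches with error certificates. arXiv:2610.20788.
- M. Birman, M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- M. Boedihardjo (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
- B. Chazelle, E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.
- S. Claici, A. Genevay, J. Solomon (2018). Wasserstein measure coresets. arXiv:1805.07412.
- A. Cohen, C. Pohoata, D. Zakharov (2024). Lower bounds for incidences. arXiv:2409.07658.
- G. Elekes (2002). Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*.
- L. Guth, N. Solomon, H. Wang (2019). Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29.
- S. Lovett, R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
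- J. Matoušek (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.
- J. Matoušek (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.
- F. Natterer (1986). *The Mathematics of Computerized Tomography*. Wiley.
- K. Nguyen (2025). Streaming sliced optimal transport. arXiv:2505.06835.
- J. Niles-Weed, J. Shkrob (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
- R. Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.
- D. Preiss (1990). Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* 91.
- J. Rabin, G. Peyré, J. Delon, M. Bernot (2012). Wasserstein barycenter and its application to texture mixing. *SSVM 2011*.
- K. Roth (1972). On a problem of Heilbronn, II. *Proc. London Math. Soc.* 25.
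- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- J. Siegel (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
- J. Siegel, J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.
- Y. Yomdin, G. Comte (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834.
- A. Zighem (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## A Proofs

Fix a smooth, even probability density $\vartheta$ that is supported in $(-1,1)$ and positive on $[-1/2,1/2]$. Write $\vartheta_s=s^{-1}\vartheta(\cdot/s)$.

### A.1 Two analytic lemmas

**Lemma 8 (high–low estimate).** Let $\mu,\lambda$ be probability measures on points $(x,z)$ and hyperplanes $(a,b)$, both supported in a fixed bounded set. Let $M_\mu(s),M_\lambda(s)$ be their largest masses on a ball of radius $s$, and put

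$$
E(s)^2=s^{-d-1}M_\mu(s)M_\lambda(s),\qquad \mathcal I(s)=\iint\vartheta_s(\Delta)\,d\mu\,d\lambda .
$$

Fix $0<\zeta<1$. If $\delta$ is dyadic and $E(s)\le Ks^\zeta$ for all dyadic $s\in[\delta,1]$, then $|\mathcal I(s)-\mathcal I(\delta)|\lesssim_\zeta Ks^\zeta$ for these $s$.

*Proof.* Let $t\le1$, and let $k$ be supported in $\{1/t\le|\xi|\le2/t\}$ with $|k|\le1$. Set

$$
G(a,b)=\int k(\xi)\int e^{2\pi i\xi(z-a\cdot x-b)}\,d\mu\,d\xi .
$$

Apply Plancherel in $b$ and substitute $v=(\xi a,-\xi)$, which has Jacobian $|\xi|^m$. This gives

$$
\int_{|a|\lesssim1}\int_{\mathbb R}|G|^2\,db\,da\lesssim t^m\int_{|v|\lesssim1/t}|\hat\mu(v)|^2\,dv\lesssim t^{-1}M_\mu(t).
$$

The last step is Plancherel for $\mu$ convolved with a bump of width comparable to $t$. The same bound holds for $t^{|\beta|}\partial^\beta G$, since differentiation inserts only bounded powers of $x$ and $t\xi$. The Sobolev inequality on cubes of side $t$ now gives $\int|G|^2d\lambda\lesssim E(t)^2$. Hence $|\int G\,d\lambda|\lesssim E(t)$.

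The difference $\mathcal I(s)-\mathcal I(\delta)$ has multiplier $\hat\vartheta(s\xi)-\hat\vartheta(\delta\xi)$. On $|\xi|\asymp1/t$, this multiplier is $O(s/t)$ for $t\ge s$, is $O(1)$ for $\delta\le t\le s$, and is $O((t/\delta)^{d+1})$ for $t<\delta$. In the last range, $E(t)\le(\delta/t)^{(d+1)/2}E(\delta)$. Summing over dyadic $t\le1$ gives $O(Ks^\zeta)$. Frequencies $|\xi|\le1$ contribute $O(s)$, which is absorbed because $K\ge E(1)\gtrsim1$. ∎

**Lemma 9 (a differentiability point with growth).** Let $h$ be Lipschitz on the triangle $\{y_1,y_2\ge0,\ y_1+y_2\le1\}$, with $h(0)=0$ and $h>0$ on the side $y_1+y_2=1$. Define

$$
\kappa(y)=\inf_{0<s\le1-y_1-y_2}\frac{h(y_1+s,y_2)+h(y_1,y_2+s)-2h(y)}s .
$$

For every $\gamma>0$, there is an interior point $y$ at which $h$ is differentiable, $h(y)<\gamma$, and $\kappa(y)>0$.

*Proof.* Let $L$ be the Lipschitz constant. Choose $c>0$ with $4c<\gamma$ and $h>4c$ on $y_1+y_2=1$. Call $\ell$ a *subgradient* at $y$ if $h(x)\ge h(y)+\ell\cdot(x-y)-o(|x-y|)$. Let $\mathcal G$ consist of the pairs $(y,\ell)$ with $y$ interior, $h(y)<\gamma$, $\kappa(y)>c/2$, and $\ell$ a subgradient at $y$. Such pairs have $|\ell|\le L$.

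For small $\delta>0$, the function $h(y)-c(y_1+y_2)-\delta\log(y_1y_2)$ has minimum less than $c$, attained at an interior point. At that point $h<2c$ and $\kappa\ge2c$, and there is a subgradient with $\ell_1+\ell_2\ge2c$.

Put $\epsilon=c/8$, $b=c/L^2$, and $\Phi(\ell)=\ell_1+\ell_2+b|\ell|^2$. By the preceding paragraph, we can choose $(y,\ell)\in\mathcal G$ with

$$
\Phi(\ell)\ge2c,\qquad\Phi(\ell)>\sup_{\mathcal G}\Phi-b\epsilon^2/2 .
$$

In particular, $\ell_1+\ell_2\ge c$. Let $f(x)=h(x)-h(y)-\ell\cdot(x-y)$. Take a closed interior disk $K$ of radius $r$ about $y$ on which $f(x)\ge-\epsilon|x-y|/2$, and define

$$
f_\epsilon(x)=\min_{x'\in K}\{f(x')+\epsilon|x-x'|\}.
$$

Comparison with $x'=y$ shows that every minimizer $x^*$ satisfies $|x^*-y|\le4|x-y|$. Thus $f_\epsilon$ is Lipschitz, $f_\epsilon(y)=0$, and $f_\epsilon(x)\ge-o(|x-y|)$.

It follows that there are points $x$ arbitrarily close to $y$ at which both $h$ and $f_\epsilon$ are differentiable and

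$$
\nabla f_\epsilon(x)\cdot\nabla\Phi(\ell)>-b\epsilon^2/2. \tag{1}
$$

Indeed, otherwise Rademacher's theorem and integration would make $f_\epsilon$ decrease at a fixed linear rate from $y$ in the direction $\nabla\Phi(\ell)$.

Take such an $x$, with minimizer $x^*$. Minimality gives $f(x')\ge f(x^*)-\epsilon|x'-x^*|$ on $K$. So, for $x$ close to $y$, the quotients defining $\kappa(x^*)$ are at least $c-2\epsilon>c/2$ when $s\le r/2$. When $s>r/2$, Lipschitz continuity bounds them below by $\kappa(y)-o(1)$, uniformly as $x\to y$. Hence $\kappa(x^*)>c/2$ and $h(x^*)<\gamma$ once $x$ is close enough to $y$.

Suppose $x^*\ne x$, and put $v=\epsilon(x-x^*)/|x-x^*|$. Minimality shows that $v$ is a subgradient of $f$ at $x^*$, so $(x^*,\ell+v)\in\mathcal G$. Also $v=\nabla f_\epsilon(x)$, since $f(x^*)+\epsilon|\cdot-x^*|$ touches $f_\epsilon$ from above at $x$. By (1),

$$
\Phi(\ell+v)=\Phi(\ell)+v\cdot\nabla\Phi(\ell)+b\epsilon^2>\sup_{\mathcal G}\Phi,
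$$

which is impossible. Therefore $x^*=x$, and this point has all the required properties. ∎

### A.2 Proof of Proposition 6

Suppose there is a sequence of counterexamples with $n\to\infty$. Write $A\lessapprox B$ for $A\le n^{o(1)}B$, and $A\approx B$ when both directions hold. In each window, mark $g$ children as in hypothesis 2.

Let $w=2^{-k}$. Since $g\le w/\rho$, we have

$$
R^2w^{d+1}\ge n^\eta. \tag{2}
$$

All flags lie in $O(w^{-d})$ boxes of level $(0,k)$, so $R\lesssim w^{-d}$. Together with (2), this gives $k\asymp\log n$.

**Uniformization.** Call $(i,j)$ a *grid level* if $i+j\le k$ and both indices are multiples of $\lceil k/\log\log n\rceil$. At each grid level, partition the flags in three ways: by box, by box and point, and by box and window. This gives $J=O((\log\log n)^2)$ partitions.

By dyadic pigeonholing, there is $X_1\subset X$ with $|X_1|\ge|X|/(C\log n)^J$ such that, in each partition $\Pi$, every cell meeting $X_1$ contains between $m_\Pi$ and $2m_\Pi$ flags of $X$. Repeatedly delete any cell with fewer than $m_\Pi|X_1|/(2J|X|)$ remaining flags of $X_1$. At most half of $X_1$ is deleted. The remaining set $X'$ satisfies $|X'|\approx|X|$, and its nonempty cells in each partition have equal sizes up to a factor $n^{o(1)}$.

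Let $\mathcal N(i,j)$ count the $(i,j)$-boxes meeting $X'$. Each box meets $O(1)$ boxes of an adjacent level. For a change in $j$, this is immediate. For a change in $i$, use

$$
a\cdot(x_U-x_{U'})=a_\Omega\cdot(x_U-x_{U'})+O(2^{-i-j})\qquad(U'\subset U,\ a\in\Omega), \tag{3}
$$

where $a_\Omega$ is the center of $\Omega$. Consequently $\log\mathcal N$ is Lipschitz. Also, whenever $i+j\le k$, every $(i,j)$-box contains $\lessapprox|X|/\mathcal N(i,j)$ flags of $X'$. At grid levels, the reverse bound holds for every occupied box.

**Choice of level.** By Arzelà–Ascoli, along a subsequence the functions

$$
(i/k,j/k)\longmapsto\frac1k\Big(\log_2\mathcal N(i,j)-\frac{d+1}2(i+j)\Big)
$$

converge uniformly to a Lipschitz function $h$ with $h(0)=0$. Hypothesis 1 and (2) give $h\ge\eta/2$ on $y_1+y_2=1$.

Apply Lemma 9 with $\gamma=\eta/4$ to obtain a point $y$. Choose grid levels with $(i,j)/k\to y$, and put $\tau=2^{-i-j}$ and $\Lambda=R/\mathcal N(i,j)$. Then

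$$
1\le n^{-\gamma}R\tau^{(d+1)/2}\lessapprox\Lambda\lessapprox(\tau/w)^d. \tag{4}
$$

The first inequality follows from (2), and the second from $h(y)<\gamma$. The third follows from hypothesis 1, because an $(i,j)$-box splits into $(\tau/w)^d$ boxes of level $(i,k-i)$.

Fix an occupied $(i,j)$-box $B=(U,\Omega,I)$, and let $X_B=X'\cap B$. All estimates below are uniform in $B$. With $c_I$ the center of $I$, rescale by

$$
\tilde x=2^i(x-x_U),\quad
\tilde z=\frac{z-a_\Omega\cdot(x-x_U)-c_I}\tau,\quad
\tilde a=2^j(a-a_\Omega),\quad
\tilde b=\frac{a\cdot x_U+b-c_I}\tau .
$$

These coordinates are bounded on $X_B$, and $\tilde\Delta=\Delta/\tau$. Choose a uniform flag of $X_B$. Let $\mu$ be the law of its rescaled point, and let $\lambda$ be the law of a uniformly chosen marked child of its window, also rescaled. We use the notation of Lemma 8 with $\delta=\rho/\tau$.

**High–low errors.** Let $s=2^{-l}\in[w/\tau,1]$. Say that two partitions are *comparable* if each cell of either meets $O(1)$ cells of the other. The partition of $X_B$ by the $s$-cube containing the rescaled window is comparable to its partition by $(i,j+l)$-boxes. Likewise, the partition by the $s$-cube containing the rescaled point is comparable to the partition by $(i+l,j)$-boxes. To see the latter, note that if $x$ lies in a subcube $U'$ of side $s2^{-i}$, then

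$$
a\cdot x_{U'}+b=\tau\tilde z+c_I+a_\Omega\cdot(x_{U'}-x_U)+O(s\tau).
$$

Children lie within $s$ of their windows after rescaling. Therefore

$$
E(s)^2\lessapprox s^{-d-1}\frac{\mathcal N(i,j)^2}{\mathcal N(i+l,j)\,\mathcal N(i,j+l)}\lessapprox s^{\kappa(y)}.
$$

Now let $\delta\le s\le w/\tau$. By hypothesis 1, a box of thickness $w$ holds a fraction $\lessapprox1/\Lambda$ of $X_B$. A ball of radius $s$ contains $O(s/\delta)$ children of any one window. Hence

$$
M_\mu(s)\lessapprox\frac1\Lambda,\qquad M_\lambda(s)\lessapprox\frac{s}{\delta g\Lambda}. \tag{5}
$$

Using (4) and $s\ge1/n$, we obtain

$$
E(s)^2\lessapprox\frac{\delta^{-d-1}}{g\Lambda^2}\lessapprox\frac{n^{2\gamma}}{R^2g\rho^{d+1}}\le n^{-\eta/2}\le s^{\eta/2}.
$$

Lemma 8 now gives, for a fixed $\zeta\in(0,1)$ and all dyadic $s\in[\delta,1]$,

$$
|\mathcal I(s)-\mathcal I(\delta)|\lessapprox s^\zeta,\qquad\mathcal I(s)\lessapprox1. \tag{6}
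$$

The second bound follows by comparison with $\mathcal I(1)=O(1)$.

**Initial estimate.** Since $h$ is differentiable at $y$, we can fix $0<t<\gamma$ such that $y+(t,t)$ is interior and

$$
h(y_1+t,y_2+t)-h(y_1+t,y_2)-h(y_1,y_2+t)+h(y)\ge-\zeta t/2. \tag{7}
$$

Choose $l$ to be a multiple of the grid step with $l/k\to t$, and put $s=2^{-l}$.

Let $n_1$ and $n_2$ count the $s$-cubes occupied by the rescaled points and windows of $X_B$. Every $(i+l,j)$-box meeting $X_B$ contains $\approx|X|/\mathcal N(i+l,j)$ flags of $X'$. By (3), all these boxes together lie in $O(1)$ boxes of level $(i,j)$. The $(i,j+l)$-boxes meeting $X_B$ lie in $B$ itself. Thus

$$
n_1\lessapprox\frac{\mathcal N(i+l,j)}{\mathcal N(i,j)},\qquad
n_2\lessapprox\frac{\mathcal N(i,j+l)}{\mathcal N(i,j)}.
$$

At least half the flags of $X_B$ have a point cube of probability at least $1/(4n_1)$ and a window cube of probability at least $1/(4n_2)$. A pair of cubes meets $O(1/s)$ boxes of level $(i+l,j+l)$: it determines the two dyadic cubes up to $O(1)$ choices and the height up to $O(s\tau)$, while the thickness is $s^2\tau$. So these flags occupy $\gtrapprox s\,\mathcal N(i+l,j+l)/\mathcal N(i,j)$ pairs of cubes.

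Throughout each such pair, $|\tilde\Delta|\lesssim s$. For a large dyadic constant $C$, (7) therefore gives

$$
\mathcal I(Cs)\gtrapprox\frac{\mathcal N(i+l,j+l)\,\mathcal N(i,j)}{\mathcal N(i+l,j)\,\mathcal N(i,j+l)}\gtrapprox s^{\zeta/2}.
$$

Since $s$ is polynomially small in $n$, this dominates the error in (6). Hence $\mathcal I(\delta)\gtrapprox n^{-\gamma}$, which implies

$$
(\mu\times\lambda)\{|\Delta|<\rho\}\gtrapprox n^{-\gamma}\rho/\tau. \tag{8}
$$

**The two lower bounds.** Let $P_B$ and $\mathcal H_B$ be the points and windows occurring in $X_B$. By uniformization, the point and window of a random flag are each uniformly distributed, up to factors $n^{o(1)}$. Applying (6) at scale $16w/\tau$ gives $|X_B|\lessapprox|P_B||\mathcal H_B|w/\tau$. Together with (8), this yields

$$
\frac1g\sum_{H\in\mathcal H_B}\ \sum_{H'\text{ marked in }H}\#\{q\in P_B:|\Delta(q,H')|<\rho\}\gtrapprox n^{-\gamma}|X_B|\frac\rho w .
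$$

The sets $P_B\times\mathcal H_B$ are disjoint as $B$ varies, because the coordinates $(x,a,b)$ determine the box. At most $|X|/u$ windows occur. Summing over $B$ gives $Z\gtrapprox n^{-\gamma}u\rho/w$.

Next, (5) bounds each atom of $\mu$ by $n^{o(1)}/\Lambda$, so (8) gives $Z\gtrapprox n^{-\gamma}\Lambda\rho/\tau$. Since $4/(d+1)-1/d\le1$, (4) implies

$$
\Lambda\gtrapprox\Lambda^{4/(d+1)}\Lambda^{-1/d}\gtrapprox n^{-2\gamma}R^{4/(d+1)}\tau w.
$$

Thus $Z\gtrapprox n^{-3\gamma}R^{4/(d+1)}\rho w$. As $3\gamma<\eta$, the two bounds contradict the choice of counterexamples. ∎

### A.3 Proof of the upper bound in Theorem 4

We verify the hypothesis of Lemma 3(b). Let $\sigma$ have support $P$ of size $n$ and weights $\sigma_q\in[\omega,2\omega]$, where $\omega\le1/n$. Fix a small $\eta>0$ and let $n$ be large.

Up to a sign and one of $d$ coordinate permutations, every direction has the form $(-a,1)/|(-a,1)|$ with $a\in[-1,1]^m$. Rounding $a$ to the grid of window slopes changes distances by $O(1/n)$. It therefore suffices to treat the projections $z-a\cdot x$ for these slopes. We describe one coordinate chart and impose the constraints from all $d$ charts together.

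Choose a dyadic $r\asymp n^{-1/d+\eta}$, and set

$$
R=n^{1-2\eta},\qquad\rho_0=n^{3\eta}R^{-2/(d+1)}.
$$

**Covering the gaps.** Fix dyadic scales $1/n\le\rho\le w<r$, and put $g=\lceil n^\eta R^{-2}\rho^{-d-1}\rceil$. We build a family $\mathcal B_{\rho,w}$ of boxes of thickness $w$, starting from the empty family.

A flag is *exposed* if it lies in no selected box. Let $u(H)$ count the exposed flags with window $H$. A child $H'$ of $H$ is *light* if $\operatorname{cnt}(H')<n^\eta\sqrt{u(H)}$. A window is *bad* if it has at least $g$ light children and, in addition,

$$
u(H)>n^{5\eta}(w/\rho)^2\quad\text{or}\quad\rho\ge\rho_0. \tag{9}
$$

Adding boxes can only shrink the set $Y$ of exposed flags with bad windows.

Suppose $Y$ is nonempty. Choose a dyadic $u$ such that the flags of $Y$ with $u\le u(H)<2u$ form a set $X$ of size $\gtrsim|Y|/\log n$. If no box of thickness $w$ contained more than $|X|/R$ of them, Proposition 6 would apply with $Z=n^\eta\sqrt{2u}$. Its first bound would give $u\le2n^{4\eta}(w/\rho)^2$. The product of its two bounds would give $\rho\le\sqrt2\,n^{2\eta}R^{-2/(d+1)}$. Together these contradict (9).

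So some box contains $\gtrsim|Y|/(R\log n)$ flags of $Y$, and we add it. After $O(R\log^2n)$ steps, $Y$ is empty. A window with a light child has $u(H)>0$, so no bad window remains. From now on, $u(H)$ and lightness refer to the final family for $(\rho,w)$.

**Linear constraints.** We use the following consequence of Taylor's theorem. Suppose $F(q,v)$ is smooth in $v$ on a bounded cube of $\mathbb R^d$, with each derivative bounded uniformly in $q$. Then all functions $F(\cdot,v)$ are uniformly within $O(n^{-p-2})$ of a space of dimension $O(n^\eta)$. To obtain it, expand to a sufficiently high fixed order on subcubes of side $n^{-\eta/d}$, and take the span of the coefficients.

Put $\psi(s)=\varphi(s)-\varphi(s/2)$, which is supported in $[-2,2]$. We apply this observation to two families.

- The functions $\varphi(\Delta(\cdot,H)/s)$, for dyadic $s\in[r,1]$ and $H$ in a bounded set. Dividing the parameters into cubes of side $s$ gives total dimension $O(n^\eta r^{-d})=o(n)$.
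- For each $(U,\Omega,I)\in\mathcal B_{\rho,w}$, the functions $\mathbf 1_U(x)\psi(\Delta(q,(a,b))/w)$ with $a\in\Omega$ and $\operatorname{dist}(a\cdot x_U+b,I)\le3w$. The rescaling in Appendix A.2 gives dimension $O(n^\eta)$ per box, with approximants supported in $\{x\in U\}$.

Let $V$ be the sum of all these spaces and the constants. The boxes contribute dimension $O(n^\eta R\log^4n)$, so $\dim V=o(n)$.

Fix a slope $a$ and $t\in\rho\mathbb Z$. Let $H_w=(a,b)$ be the window at scale $w$ with child $(a,t)$. For $\rho<r$ and $H^\pm=(a,t\pm2\rho)$,

$$
\varphi\big(\Delta(\cdot,H^\pm)/\rho\big)=\varphi\big(\Delta(\cdot,H^\pm)/r\big)+\sum_{\rho\le w<r}\psi\big(\Delta(\cdot,H^\pm)/w\big). \tag{10}
$$

The $w$th summand is supported on points $q$ for which $(q,H_w)$ is a flag. Such a flag is covered exactly when $x\in U$ for some selected box with $a\in\Omega$ and $a\cdot x_U+b\in I$. The maximal cubes $U$ of this kind are disjoint. Hence the covered part of the summand is within $O(n^{-p-2})$ of $V$. Its exposed part is bounded by one and supported on at most $u(H_w)$ points. For $\rho\ge r$, the left side of (10) is itself within $O(n^{-p-2})$ of $V$.

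**Partial coloring.** We use the following form of the theorem of Lovett and Meka (2015). If $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,v_j\rangle|\le c_j|v_j|$ for all $j$.

Apply it to the vectors $(\sigma_qf(q))_{q\in P}$. Take $c_j=0$ when $f$ runs through a basis of $V$. Take $c_j=C\sqrt{\log n}$ when $f$ runs through the $n^{O(1)}$ exposed parts. After changing the sign of $\chi$ if necessary, $\sigma'=(1+\chi)\sigma$ has at most $3n/4$ atoms. It has the same mass as $\sigma$, and their projections with slope $a$ satisfy

$$
|\operatorname{Disc}_\rho(t\pm2\rho)|\lesssim\omega\sqrt{\log n}\sum_{\rho\le w<r}\sqrt{u(H_w)}+n^{-p-2}\log n. \tag{11}
$$

The discrepancy vanishes outside a bounded range of $t$.

**Transport cost.** The projection of $\sigma$ gives $(t-\rho,t+\rho)$ mass at least $\omega\operatorname{cnt}(a,t)$. For large $n$, this absorbs all the terms in (11) for which $(a,t)$ is not a light child of $H_w$. Let $\ell(H)$ count the light children of $H$. Summing Lemma 5 over dyadic $\rho\in[1/n,1]$ bounds the cost between the two projections by

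$$
W_p^p\lesssim n^{-p}+\sqrt{\log n}\sum_{\rho\le w<r}\rho^pS(\rho,w),\qquad
S(\rho,w)=\frac1n\sum_{H\text{ of slope }a}\ell(H)\sqrt{u(H)}. \tag{12}
$$

We claim that

$$
S\lesssim\rho^{-1}n^{-\frac{d+1}{2d}+O(\eta)},\qquad
S\lesssim\rho^{-1-d/2}n^{-3/2+O(\eta)},\qquad
S=0\ \text{ if }\rho\ge\rho_0. \tag{13}
$$

For a fixed slope, $O(1/w)$ windows have flags and $\sum_Hu(H)\lesssim n$. Hence $\sum_H\sqrt{u(H)}\lesssim\sqrt{n/w}$. Since $\ell(H)\le w/\rho$ and $w<r$, the first bound follows.

For the second, windows with $\ell(H)<g$ satisfy $\ell(H)\le\sqrt{(g-1)w/\rho}$. Their contribution to $S$ is

$$
\lesssim\sqrt{(g-1)/(\rho n)}\le\rho^{-1-d/2}n^{-3/2+O(\eta)}.
$$

Every other window has $u(H)\le n^{5\eta}(w/\rho)^2$, since it is not bad. These windows contribute $\lesssim n^{-1+O(\eta)}\rho^{-1}(r/\rho)$. As $r/\rho\le(r/\rho)^{d/2}$, they satisfy the same bound.

Finally, if $\rho\ge\rho_0$, then $g=1$ and any window with a light child would be bad. This proves (13).

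If $p\le1+d/2$, take the geometric mean of the first two bounds in (13), with weight $2(p-1)/d$ on the second. This gives $\rho^pS\lesssim n^{-p\alpha+O(\eta)}$. If $p\ge1+d/2$, the last two bounds give

$$
\rho^pS\lesssim\rho_0^{\,p-1-d/2}n^{-3/2+O(\eta)}=n^{-\frac12-\frac{2p-1}{d+1}+O(\eta)}.
$$

The sum in (12) has $O(\log^2n)$ terms. Since $\eta$ is arbitrary, Lemma 3(b) completes the proof. ∎

### A.4 Proof of the lower bound in Theorem 4

**Lemma 10 (packing on a grid).** Let $\Gamma=[A_1]\times\dots\times[A_d]$ have a large even number $n$ of points. Let $V\subset\mathbb Z^d$ and $k\in\mathbb N$ satisfy $|V|,k\le n^{O(1)}$. Let $T\subset[-1/(2k),1/(2k)]$ have measure $\gtrsim1/k$. Assume that:

1. each slab $\{q\in\Gamma:j\le v\cdot q<j+k\}$, with $v\in V$ and $j\in\mathbb Z$, has at most $L$ points;
2. for independent uniform $v\in V$ and $t\in T$, the point $tv\bmod1$ lies in any given translate of $\prod_i[0,1/A_i]$ with probability $O(1/n)$.

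Then there are $e^{cn}$ probability measures on $\Gamma$, for a constant $c>0$, such that any two satisfy

$$
\mathbb E_vW_1(v_\#\mu,v_\#\mu')\gtrsim k/\sqrt{L\log n}.
$$

*Proof.* For $f\in\mathbb R^\Gamma$, put $\hat f(\xi)=\sum_qf(q)e^{2\pi i\xi\cdot q}$ and $Q(f)=\mathbb E|\hat f(tv)|^2$. This quadratic form has trace $n$. Its operator norm is $O(1)$, by assumption 2, the Sobolev inequality on translates of $\prod_i[0,1/A_i]$, and Parseval's identity.

For a uniform sign vector $f$, a matrix $B$, and a vector $y$, Rudelson and Vershynin (2013, Corollary 2.4) prove

$$
\Pr\big(|Bf-y|<\tfrac12\|B\|_{\mathrm{HS}}\big)\le2\exp\big(-c\|B\|_{\mathrm{HS}}^2/\|B\|^2\big).
$$

Hence $\Pr(Q(f-f_0)<n/4)\le2e^{-c'n}$ for every fixed $f_0$.

By Hoeffding's inequality, a fraction $\gtrsim n^{-1/2}$ of sign vectors have total sum zero and all slab sums $O(\sqrt{L\log n})$. Among these, greedily choose $e^{cn}$ vectors with $Q(f-f')\ge n/4$ for each pair. Associate with $f$ the probability weights $(1+f)/n$.

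For a chosen pair, let $s_{v,j}$ be the slab sums of $f-f'$. Since $|\sum_{j\in[k]}e^{2\pi ijt}|\ge2k/\pi$ on $T$, Parseval gives

$$
\mathbb E_v\sum_js_{v,j}^2\gtrsim k^2|T|\,Q(f-f')\gtrsim kn.
$$

Thus $\mathbb E_v\sum_j|s_{v,j}|\gtrsim kn/\sqrt{L\log n}$. Each $s_{v,j}/n$ is an increment of the difference of the two projected distribution functions, so $\sum_j|s_{v,j}|\le2nW_1(v_\#\mu,v_\#\mu')$. ∎

We apply the lemma twice, with $A$ a large even integer. For measures on $\mathbb Z$, note that $W_p^p\ge W_1$.

**The cubic grid.** Let $\Gamma=[A]^d$ and $k=\lceil A^{m/d}\rceil$. By Dirichlet's theorem, every $a\in[0,1]^m$ admits an integer vector $v=(v',v_d)$ with $1\le v_d\le k$ and $|v_da-v'|_\infty\le k^{-1/m}$. The slopes that admit such a vector with $v_d\le ck$ have measure $O(c)$. For small $c$, half of $[0,1]^m$ is therefore within $O(1/A)$ of a ratio $v'/v_d$ with $ck\le v_d\le k$.

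Choose a maximal $1/A$-separated set of these ratios, and let $V$ contain one vector for each. Then $|V|\asymp A^m$. Each slab has $O(A^m)$ points, because $v_d\asymp k$.

Take $T=[1/(8k),1/(4k)]$. The segments $Tv$ lie in $(-1/2,1/2)^d$, stay a constant distance from the origin, and have directions separated by $\gtrsim1/A$. A cube of side $1/A$ meets $O(1)$ of them, each in a fraction $O(1/A)$ of its length. This verifies assumption 2.

Scale $\Gamma$ into $\mathbb B$ and normalize $v$. The integer spacing becomes $\asymp1/(Ak)$. We obtain $e^{cn}$ measures, with $n=A^d$, whose pairwise distances satisfy

$$
\mathrm{MSW}_p^p\gtrsim\frac{(Ak)^{-p}\,kA^{-m/2}}{\sqrt{\log n}}\asymp\frac{n^{-\frac{d+1}{2d}-\frac{(p-1)(2d-1)}{d^2}}}{\sqrt{\log n}}.
$$

**The elongated grid.** Let $\Gamma=[A]^m\times[A^2]$, $V=[A]^m\times\{1\}$, and $k=1$. Each slab has at most $A^m$ points. Let $T$ consist of those $t\in[-1/2,1/2]$ with $\operatorname{dist}(jt,\mathbb Z)\ge1/(4A)$ for all $1\le j<A$. A union bound gives $|T|\ge1/2$.

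In assumption 2, the last coordinate confines $t$ to a set of measure $A^{-2}$. For each $t\in T$, the other coordinates allow $O(1)$ vectors $v$. So the assumption holds, and we obtain $e^{cn}$ measures, with $n=A^{d+1}$, such that any two satisfy

$$
\mathbb E_{v\in[A]^m\times\{1\}}W_1(v_\#\mu,v_\#\mu')\gtrsim A^{-m/2}/\sqrt{\log A}. \tag{14}
$$

Embed $\Gamma$ in $\mathbb B$ by $(x,z)\mapsto(x/A,z/A^2)/\sqrt d$, and use the directions proportional to $(v'/A,1)$. The integer spacing becomes $\asymp A^{-2}$, so

$$
\mathrm{MSW}_p^p\gtrsim\frac{A^{-2p-m/2}}{\sqrt{\log n}}=\frac{n^{-\frac12-\frac{2p-1}{d+1}}}{\sqrt{\log n}}.
$$

In either construction, choose $n\asymp N$ with $e^{cn}>2^N$. Two measures must then share a codeword, so $e_N\gtrsim N^{-\alpha}(\log N)^{-1/(2p)}$. Lemma 3(a) gives the bound for $a_N$. ∎

### A.5 Proof of the upper bound in Theorem 7

We use four published results.

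- For a probability density $f>0$ on an interval and a probability measure $\pi$ on that interval, $W_2^2(f,\pi)\le4\int(F_f-F_\pi)^2/f$, where $F$ denotes the distribution function (Peyre, 2018).
- Back-projection, $\lambda\mapsto\int\lambda_\theta(\theta\cdot q)\,d\theta$, is bounded from $L^2_\theta H^s(\mathbb R)$ to $H^{s+(d-1)/2}([-1,1]^d)$. This is the dual form of Natterer (1986, Theorem II.5.1).
- If $s>d/2$ and $\Psi\in H^s([-1,1]^d)$, there is a partition into at most $K$ dyadic cubes and a piecewise polynomial of bounded degree that approximates $\Psi$ uniformly within $O(K^{-s/d}\|\Psi\|_{H^s})$ (Birman and Solomjak, 1967).
- In a cube of side $r$, a sublevel set of a polynomial of bounded degree has $O(1)$ connected components. Any two points of a component can be joined within it by a path of length $O(r)$ (Yomdin and Comte, 2004, Chapter 4).

We again verify the hypothesis of Lemma 3(b). Normalizing $\sigma$ to mass one only increases transport costs, so assume that its $n$ weights lie in $[1/(2n),2/n]$. Fix a small $\eta>0$, and choose $\tau\asymp n^{-3/4-1/(2d)}$ with $1/\tau$ an integer.

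**A weighted discrepancy bound.** For each $\theta$, let $\pi=\theta_\#\sigma$ and $\tilde\pi=\pi*\vartheta_{1/n}$. Use quantiles to divide $[-2,2]$ into intervals $I_j$ of $\tilde\pi$-mass $\tau$. Put $f=\tau/|I_j|$ on $I_j$, and define

$$
\lambda_\theta=\vartheta_{1/n}*(\mathbf 1_{[-2,2]}/f).
$$

We have $|F_f-F_{\tilde\pi}|\le\tau$. Also, $W_2^2(\tilde\pi,f)$ and $\int\tau^2/f$ are both at most $\tau\sum_j|I_j|^2\le16\tau$. For any probability measure $\pi'$ on $[-1,1]$, apply the first cited result to $f$ and $\pi'*\vartheta_{1/n}$. The triangle and Jensen inequalities give

$$
W_2^2(\pi,\pi')\lesssim\tau+\int(F_\pi-F_{\pi'})^2\lambda_\theta. \tag{15}
$$

Let $\Psi(q)=\int\lambda_\theta(\theta\cdot q)\,d\theta\ge0$. Since $\int\lambda_\theta\,d\pi=\sum_j|I_j|=4$, we have $\int\Psi\,d\sigma=4$. Hence $\Psi\le16$ at half of the atoms or more.

The function $\mathbf 1_{[-2,2]}/f$ has $L^1$ norm and total variation $O(1/\tau)$. Therefore

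$$
|\hat\lambda_\theta(\xi)|\lesssim\frac{|\hat\vartheta(\xi/n)|}{\tau(1+|\xi|)},\qquad\|\lambda_\theta\|_{H^{1/2+\eta}}\lesssim n^\eta/\tau.
$$

The back-projection bound gives $\|\Psi\|_{H^{d/2+\eta}}\lesssim n^\eta/\tau$.

**Pairing.** Apply the Birman–Solomjak theorem with $cn$ cubes, for a small constant $c$. Subdivide the large cubes so that there are at most $2cn$ cubes, each of side $O(n^{-1/d})$. Let $E$ be $16$ plus the uniform approximation error, so that $E\lesssim n^{\eta-1/2}/\tau$.

In each cube, consider the set where the polynomial is at most $E$. These sets contain at least $n/2$ atoms, have $O(cn)$ components in total, and satisfy $\Psi\le2E$ throughout. For small $c$, we can form at least $n/8$ disjoint pairs of atoms, each pair lying in one component.

Join a pair $q,q'$ by a path of length $O(n^{-1/d})$ in its component. Every hyperplane separating the pair meets the path. Hence

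$$
\int\Big|\int_{\theta\cdot q}^{\theta\cdot q'}\lambda_\theta(t)\,dt\Big|\,d\theta\le\int_{\text{path}}\Psi\,ds\lesssim En^{-1/d}. \tag{16}
$$

Independently for each pair, move its whole mass to one of its two atoms, chosen with probability proportional to weight. Call the result $\sigma'$. The change in any halfspace mass has mean zero. Its variance is at most $4/n^2$ times the number of separated pairs. By (15) and (16),

$$
\mathbb E\,\mathrm{SW}_2^2(\sigma,\sigma')\lesssim\tau+n^{\eta-3/2-1/d}/\tau\lesssim n^{-3/4-1/(2d)+\eta}.
$$

Every outcome has at most $7n/8$ atoms, so Lemma 3(b) applies. ∎

### A.6 Proof of the lower bound in Theorem 7

Put $J=\lceil\log_2d\rceil$. Take a large integer $A_1$, and define

$$
A_{j+1}=8A_j^2,\qquad A=A_{J+1},\qquad\kappa_j=\frac1{mA_j^2},\qquad s=A^{-4(J+1)}.
$$

A *word* is a tuple $y=(y_1,\dots,y_J)$ with $y_j\in[A_j]^m$. Write $v_j=\sum_{i\le j}\kappa_iy_i$, with $v_0=0$. Since $A\asymp A_1^{2^J}$ and $2^J>m$, the number of words is

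$$
M\asymp(A/A_1)^m\gtrsim A^{m-1}.
$$

To each word we attach a copy $C_y$ of the elongated grid $[A]^m\times[A^2]$, embedded by

$$
(x,z)\longmapsto\sum_{j=1}^JA^{-4j}\Big(y_j,\,-v_{j-1}\cdot y_j-\tfrac12\kappa_j|y_j|^2\Big)+s\,(x,\,z-v_J\cdot x). \tag{17}
$$

We study the projections $\ell_a(x,z)=a\cdot x+z$ for slopes in the cubes

$$
\mathcal A_{k,y}=\Big\{k+v_J+e:\ |e|_\infty\le\frac1{8mA}\Big\},\qquad k\in[A]^m.
$$

For $a\in\mathcal A_{k,y}$ and $1\le j\le J$, the remainder $r_j=a-k-v_j$ satisfies

$$
|r_j|_\infty\le\frac2{mA_{j+1}}=\frac{\kappa_j}4. \tag{18}
$$

Also $|a-k|_\infty<1/2$. Successive rounding thus recovers $k,y_1,\dots,y_J$ from $a$, so the cubes $\mathcal A_{k,y}$ are disjoint.

**Isolation.** Fix $a\in\mathcal A_{k,y}$. Let $y'$ first differ from $y$ at position $j$, and put $h=y_j'-y_j$. The projections of the $j$th terms in (17) differ by

$$
A^{-4j}\big(k\cdot h+r_j\cdot h-\tfrac12\kappa_j|h|^2\big).
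$$

Since $h$ is a nonzero integer vector, $|h|_1\le|h|^2\le mA_j^2$. By (18),

$$
\kappa_j/4\le\tfrac12\kappa_j|h|^2-r_j\cdot h\le3/4.
$$

As $k\cdot h$ is an integer, the difference has magnitude at least $A^{-4j}\kappa_j/4\gtrsim A^{-4j-1}$. Earlier terms in (17) agree, and later terms project to $O(A^{-4j-2})$. For large $A_1$, the set $\ell_a(C_{y'})$ therefore lies entirely to one side of $\ell_a(C_y)$.

On $C_y$ itself, $\ell_a$ equals a constant plus $s(z+k\cdot x+e\cdot x)$, and $|e\cdot x|\le1/8$. So the gaps of the integer projection in direction $(k,1)$ persist, scaled by at least $3s/4$.

**Packing.** Give each $C_y$ mass $1/M$, distributed according to a member $\mu_y$ of the family in (14). Greedy selection gives $\exp(cMA^{d+1})$ assignments, any two of which differ on at least half the words.

Let $\mu,\mu'$ be two of the resulting measures, and let $a\in\mathcal A_{k,y}$. By isolation, their projections have equal mass to the left of $\ell_a(C_y)$. The monotone coupling therefore matches this cluster with itself, and

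$$
W_2^2(\ell_{a\#}\mu,\ell_{a\#}\mu')\gtrsim\frac{s^2}M\,W_1\big((k,1)_\#\mu_y,(k,1)_\#\mu_y'\big).
$$

Now apply $(x,z)\mapsto(Ax,z)$. The configuration lies in $\mathbb B$, and $\ell_a$ becomes the inner product with $(a/A,1)$. These vectors have bounded norm, and each $\mathcal A_{k,y}$ gives a set of directions of measure $\asymp A^{-2m}$. Summing over $k$ and over the words where the assignments differ, (14) yields

$$
\mathrm{SW}_2^2(\mu,\mu')\gtrsim\frac{s^2A^{-3m/2}}{\sqrt{\log A}}=\frac{A^{-4m(3/8+\gamma_d)}}{\sqrt{\log A}}.
$$

The packing has logarithmic size $\gtrsim A^{2m+1}$. Choose $A_1$ so that $A^{2m+1}\asymp N$ and the packing has more than $2^N$ members. Then

$$
e_N(\mathrm{SW}_2)\gtrsim N^{-\frac{2m}{2m+1}(3/8+\gamma_d)}(\log N)^{-1/4}.
$$

This exceeds $N^{-3/8-\gamma_d}$ by a positive power of $N$. Since $3/8+\gamma_d<5$, Lemma 3(a) gives the stated bound for $a_N(\mathrm{SW}_2)$ as well. ∎
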